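\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}
\title{\bf How much concentration does deep learning need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Convergence rates for deep learning from dependent data are commonly deduced from a Bernstein-type inequality with an effective sample size $\varphi(n)$.
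We replace its exponential tail by a general one and study the best rate that can still be guaranteed on classes of composition H\"older functions.
A minimax lower bound is established for every tail, in terms of an explicit recursion on the composition tree.
For all stretched exponential tails, it is attained up to a logarithmic factor when the last layer is at most Lipschitz. For smoother last layers, it is attained when the input distribution is known and the rate is no faster than $\varphi(n)^{-1/2}$.
It follows that an exponential tail is essentially necessary, as well as sufficient, for the i.i.d.\ exponents on composition classes, whereas any superpolynomial tail is enough on H\"older classes.
For a tree of $t$-variate Lipschitz functions with $d$ inputs, the tail $\exp(-z^{1/a})$ yields the minimax rate $\varphi(n)^{-2/(2+\min(at,d))}$.

\section{Introduction}
When the target is a composition of functions of few variables, deep neural networks (DNN) converge at a rate that does not depend on the input dimension; see \cite{bauer}, \cite{sh}.
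This result has been carried over to many dependent processes; see for instance \cite{alquier}, \cite{kw-mixing}, \cite{kurisu}.
Following \cite{hang}, Kengne and Wade \cite{kw} unify such results by assuming only a Bernstein-type inequality. Their premise is that the concentration inequality decides the rate.
Many inequalities for dependent data, however, have stretched exponential or polynomial tails \cite{mpr}, \cite{shao}.
Which rate does a given tail decide, and is the exponential tail needed at all?

\medskip

We observe $Z_1,\dots,Z_n$ from a stationary ergodic process $\{Z_t=(X_t,Y_t),\,t\in\Z\}$, with inputs in $\mx=[0,1]^d$ and real outputs.
Let $P$ be the law of $Z_0$ and $P_n$ the empirical measure.
For a loss $\ell$, a predictor $h$ has risk $R(h)=\E\,\ell(h(X_0),Y_0)$ and excess risk $\mathcal E(h)=R(h)-R(h^*)$, where the target $h^*$ minimizes $R$ over all measurable functions.
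Our only assumption on the dependence is that, for every bounded measurable $f$ and every $u\ge1$,
\begin{equation}\label{conc}
\PP\bigg\{|P_nf-Pf|>C_0\bigg(\|f\|_2\sqrt{\frac{\psi(u)}{\varphi(n)}}+\|f\|_\infty\frac{\psi(u)}{\varphi(n)}\bigg)\bigg\}\le C_0e^{-u}.
\end{equation}
We call $\psi$ the \emph{tail profile}.
Up to constants, $\psi(u)=u$ gives the inequality of \cite{hang} and \cite{kw}, taken uniformly in $f$.
The profile $\psi(u)=u^a$ turns its tail $\exp(-z)$ into $\exp(-z^{1/a})$.
By Markov's inequality, a moment bound
\begin{equation}\label{moment}
\big(\E|P_nf-Pf|^p\big)^{1/p}\le C_p\big(\|f\|_2\,\varphi(n)^{-1/2}+\|f\|_\infty\,\varphi(n)^{-1}\big)
\end{equation}
implies (\ref{conc}) with $\psi(u)=ue^{2u/p}$.

\medskip

Earlier rates for DNN estimators rest either on an exponential inequality or on a specific dependence structure.
Kurisu et al.\ \cite{kurisu} treat $\beta$-mixing time series, Alquier and Kengne \cite{alquier} use PAC-Bayes bounds, and Deb and Mukherjee \cite{deb} allow polynomial $\beta$-mixing.
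Recent work covers covariate shift \cite{ockegna}, exponential $\tau$-mixing \cite{halgryn} and training by gradient descent \cite{kohler}.
The argument of \cite{hang} and \cite{kw} is a union bound over a net of the hypothesis class. With a general profile it costs $\psi(\text{entropy})/\varphi(n)$, which can be far from optimal.
Optimality in \cite{kw} is assessed against lower bounds for independent data, and these do not see the tail.
We know of no earlier minimax result in terms of $\psi$.
Our contributions are the following.

\begin{enumerate}
\item \textbf{From the tail to the minimax rate.}
We attach to each profile and each composition structure an explicit effective number of parameters.
It yields a minimax lower bound (Theorem \ref{thm-low}) and two upper bounds (Theorems \ref{thm-up} and \ref{thm-smooth}), at any depth.
Table \ref{tab} gives examples.
\item \textbf{A converse to the Bernstein framework.}
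The i.i.d.\ exponents are guaranteed on all the composition classes considered here if and only if $\psi(u)=u^{1+o(1)}$ (Corollary \ref{cor-iff}).
One class of functions of four variables already forces this condition.
On H\"older classes, $\psi(u)=e^{o(u)}$ is enough.
\item \textbf{Return of the curse of dimensionality.}
Suppose that the moment bounds (\ref{moment}) hold at every order, with $\varphi(n)=n$.
Even then, no estimator is guaranteed an exponent that is free of the number of inputs, for any fixed smoothness of the components; see (\ref{curse}).
\end{enumerate}

\begin{table}[h!]
\centering
\caption{\it For $\psi(u)=u^a$, the minimax rate is $\varphi(n)^{-2s/(2s+d_{\rm eff})}$ up to a logarithmic factor, where $s$ is the smoothness of the last layer. The last row assumes $a\le d/t-t+1$. Its upper bound is proved for the squared loss and a known input distribution, when $d_{\rm eff}\ge2s$.}
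\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Target function & $d_{\rm eff}$ for $a=1$ & $d_{\rm eff}$ for $a\ge1$\\
\hline
H\"older, $s>0$ & $d$ & $d$\\
$g_1\circ g_0$, $g_0$ scalar and $\beta$-smooth, $s\le1\le\beta$ & $\max(1,d/\beta)$ & $1+\frac{d-1-(2-a)_+(\min(\beta,d)-1)}{\beta}$\\
Tree of $t$-variate functions, $s=1$ & $t$ & $\min(at,d)$\\
Tree of $t$-variate functions, $s>1$ & $t$ & $t+(a-1)t/s$\\
\hline
\end{tabular}
\end{table}

\noindent
For the upper bounds, we cut the input space into pieces that depend on the predictor and on which it has a short description. The union bound is then taken over pieces.
For the lower bound, we hide a parity of random signs in the composition and control it by hypercontractivity.
This device comes from statistical query lower bounds for planted satisfiability \cite{fpv} and tensor PCA \cite{dudeja}.
The two bounds meet because of a min--max identity on the tree (Lemma \ref{lem-dual}).
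The expansion used for smooth last layers is a nonlinear version of the sparse grid expansion \cite{bungartz}.

Our bounds need not match for a polynomial tail of fixed order, nor for a last layer smoother than Lipschitz when the input distribution is unknown or the rate is faster than $\varphi(n)^{-1/2}$.
Also, the lower bound concerns what (\ref{conc}) alone guarantees. A particular mixing condition may carry more information than the inequality it implies.

\medskip

Section \ref{sec-ass} sets the notations and assumptions, and Section \ref{sec-main} states the excess risk bounds.
They are evaluated on examples in Section \ref{sec-app} and proved in Section \ref{sec-proof}.

\section{Notations and assumptions}\label{sec-ass}
\subsection{Some notations}
We write $x\vee y=\max(x,y)$, $x\wedge y=\min(x,y)$ and $x_+=x\vee0$.
The norm $\|\cdot\|_2$ is that of $L_2(P)$, and $\Leb$ is the Lebesgue measure on $\mx$.
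For $\beta>0$, let $m$ be the largest integer strictly below $\beta$. The $\beta$-H\"older norm of a function is the sum of the sup-norms of its partial derivatives of order at most $m$ and of the $(\beta-m)$-H\"older constants of those of order $m$.

\medskip

\noindent\textbf{Class of composition H\"older functions.}
As in \cite{sh} and \cite{kw}, $\G=\G(q,\mathbf d,\mathbf t,\boldsymbol\beta,A)$ is the set of functions
\[
h=g_q\circ\cdots\circ g_0,\qquad g_i=(g_{ij})_j:I_i^{d_i}\to I_{i+1}^{d_{i+1}}.
\]
Here $d_0=d$, $d_{q+1}=1$, $I_0=[0,1]$, and the $I_i$ are closed subintervals of $[-A,A]$.
Each $g_{ij}$ depends on at most $t_i$ coordinates and has $\beta_i$-H\"older norm at most $A$.
With $\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1)$, the rate for $\varphi(n)$ independent observations is
\[
\phi_{n,\varphi}=\max_{0\le i\le q}\varphi(n)^{-2\beta_i^*/(2\beta_i^*+t_i)}.
\]

\noindent\textbf{Composition tree.}
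Consider the tree whose root is in layer $q$ and in which each node of layer $i$ has $t_i$ children.
The children of the nodes of layer $0$ are called leaves. The set $T$ of nodes does not include the leaves.
We write $v\prec w$ if $v$ is a strict descendant of $w$.
For a node $v$ of layer $i$, set $(t_v,\beta_v,\beta_v^*)=(t_i,\beta_i,\beta_i^*)$.

By duplicating shared components, every $h\in\G$ is computed on this tree.
Each leaf outputs a coordinate of $x$. Each node $v$ receives the vector $y_v(x)$ of outputs of its children and outputs $o_v(x)=g_v(y_v(x))$.
We fix one such representation for each $h$.
By Whitney's theorem \cite[Chapter VI, Theorem 4]{stein} and a smooth cutoff, we extend $g_v$ to $\R^{t_v}$, with support in $[-A-1,A+1]^{t_v}$ and H\"older norm bounded by a constant.

\subsection{Some assumptions}
\begin{itemize}
\item[\textbf{(A1)}:] $\beta_0,\dots,\beta_{q-1}\ge1$, $\beta_q>0$, $A\ge4$, and $d_i\ge t_it_{i+1}\cdots t_q$ for $0\le i\le q$.
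\item[\textbf{(A2)}:] $|\ell(z,y)-\ell(z',y)|\le K|z-z'|$ for all $z,z'\in[-A,A]$ and all outputs $y$.
\item[\textbf{(A3)}:] $K^{-1}\|h-h^*\|_2^2\le\mathcal E(h)\le K\|h-h^*\|_2^2$ whenever $\|h\|_\infty\le A$.
\item[\textbf{(A4)}:] The process is stationary and ergodic, and (\ref{conc}) holds for all $n\ge1$, with a given constant $C_0\ge3$.
The function $\varphi$ is nondecreasing, $1\le\varphi(n)\le n$, and $\varphi(n)/n$ is nonincreasing.
The profile $\psi:[1,\infty)\to[1,\infty)$ is such that $\psi(u)/u$ is nondecreasing.
\end{itemize}
The condition on the widths $d_i$ leaves room for the whole tree. It is used only for the lower bound.
The first inequality in \textbf{(A3)} serves to bound the variance of the excess loss by its mean.
If $h^*\in\G$, then \textbf{(A2)} and \textbf{(A3)} hold, with $K$ depending only on $A$, for the squared loss with outputs in $[-1,1]$ and for the logistic loss $\log(1+e^{-yz})$ with outputs in $\{-1,1\}$.
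For either of these two losses, set
\[
\RR_n=\inf_{\widehat h_n}\sup\E\,\mathcal E(\widehat h_n).
\]
The infimum is over all estimators, and the supremum is over all processes that satisfy \textbf{(A4)} and have a target in $\G$.
Let $\RR_n^\circ\le\RR_n$ be the same quantity when the estimator may also use the law of $X_0$.

In the sequel, $c$, $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters of $\G$, on $K$ and on $C_0$, unless stated otherwise.

\section{Excess risk bounds}\label{sec-main}
\subsection{The effective number of parameters}
Let $\bl=(l_v)_{v\in T}\in[0,\infty)^T$ and $\kappa\ge0$.
Put $r_c=0$ at every leaf $c$.
For a node $v$, with $c$ ranging over its children, define recursively
\begin{equation}\label{rec}
b_v=\Big(\sum_c(l_v-r_c)_+-\kappa\Big)_+,\qquad
\underline r_v=\min_cr_c,\qquad
r_v=(\underline r_v+b_v)\wedge(\underline r_v\vee l_v).
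\end{equation}
Then set
\begin{equation}\label{defD}
\Lambda(\bl,\kappa)=\sum_{v\in T}b_v,\qquad
D_\psi(\bl)=\inf_{k\ge1}\,2^{\Lambda(\bl,\log_2k)}\,\psi(k).
\end{equation}
To read these formulas, think of $g_v$ as a table whose cells have side $2^{-l_v}$.
We will cut $\mx$ into about $2^{\Lambda(\bl,\log_2k)}$ pieces, on each of which at most $k$ cells of every table are used.
Each piece costs about $\psi(k)/\varphi(n)$, so $D_\psi$ plays the role of the number of parameters.

For $w\in T$, define the vector $\be^w$ by
\[
e^w_w=\frac1{\beta_w},\qquad e^w_v=\frac1{\beta_w\beta_v}\ \text{ if }v\prec w,\qquad e^w_v=0\ \text{ otherwise}.
\]
Let also $\bar\be=(1/\beta_v^*)_{v\in T}$. The two rates of interest are
\begin{equation}\label{rates}
\rho_n(\psi)=1\wedge\inf_{\lambda\ge0}\Big\{4^{-\lambda}+\max_{w\in T}\frac{D_\psi(\lambda\be^w)}{\varphi(n)}\Big\},\qquad
\bar\rho_n(\psi)=1\wedge\inf_{\lambda\ge0}\Big\{4^{-\lambda}+\frac{D_\psi(\lambda\bar\be)}{\varphi(n)}\Big\}.
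\end{equation}
The function $D_\psi$ is nondecreasing (Lemma \ref{lem-dual}), and $\be^w\le\bar\be$ for every $w$.
If $q=0$ or $\beta_q\le1$, then $\be^{\rm root}=\bar\be$, and hence $\rho_n=\bar\rho_n$.

\subsection{Minimax lower bound}
\begin{thm}\label{thm-low}
Assume \textbf{(A1)}, and consider the squared loss or the logistic loss.
For all $\varphi,\psi$ as in \textbf{(A4)} and all $n\ge1$,
\[
\RR_n\ge\RR_n^\circ\gtrsim\rho_n(\psi).
\]
The bound remains true if $X_0$ is required to have a density bounded by $2$.
\end{thm}

\subsection{Upper bounds}
Assume from now on that $\varphi(n)\ge2$. Set
\[
L=\Big\lceil\frac{\log_2\varphi(n)}{\min_i\beta_i^*}\Big\rceil,\qquad \psi_n(u)=\psi\big(C_1u\log\varphi(n)\big),
\]
where $C_1$ is a sufficiently large constant that depends only on the parameters of $\G$.

In each dimension $t$, fix a smooth $\omega\ge0$, supported in $(-1,1)^t$, with $\sum_{j\in\Z^t}\omega(\cdot-j)=1$.
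For a component $g$ with $t$ variables and smoothness $\beta$, and for $l\in\{0,\dots,L\}$, put
\[
g^{(l)}(y)=\sum_{j\in\Z^t}\omega(2^ly-j)\,p_{l,j}(y).
\]
Here $p_{l,j}$ is the Taylor polynomial of $g$ at $2^{-l}j$, with all terms of degree less than $\beta$, and with each Taylor coefficient rounded to the nearest multiple of $2^{-L\max_i\beta_i}$.
For $h\in\G$ and $\bl\in\{0,\dots,L\}^T$, let $h^{\bl}$ be obtained by replacing each $g_v$ by $g_v^{(l_v)}$.
Only finitely many functions $h^{\bl}$ arise.

Given $\lambda\in[0,\log_2\varphi(n)]$, take $l_v=\lceil\lambda/\beta_v^*\rceil$, and let $\mathcal H_\lambda$ be the set of the functions $h^{\bl}$, $h\in\G$, clipped to $[-A,A]$.
Let $\widehat h_{n,\lambda}$ minimize the empirical risk over $\mathcal H_\lambda$.
This estimator depends on $\varphi$ and $\psi$ only through $L$ and $\lambda$.

\begin{thm}\label{thm-up}
Assume \textbf{(A1)}--\textbf{(A4)} and $h^*\in\G$. For every $\lambda\in[0,\log_2\varphi(n)]$,
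\[
\E\,\mathcal E(\widehat h_{n,\lambda})\lesssim4^{-\lambda}+\frac{D_{\psi_n}(\lambda\bar\be)}{\varphi(n)}.
\]
Hence $\RR_n\lesssim\bar\rho_n(\psi_n)$. In particular, if $q=0$ or $\beta_q\le1$, then
\[
\rho_n(\psi)\lesssim\RR_n\lesssim\rho_n(\psi_n).
\]
\end{thm}

When $\beta_q>1$, the rate $\bar\rho_n$ can be slower than $\rho_n$. The next theorem identifies $\rho_n$ as the right one in the regime of slow rates.

\begin{thm}\label{thm-smooth}
Assume \textbf{(A1)} with $\beta_q\ge1$, and consider the squared loss.
Let $\varphi,\psi$ be as in \textbf{(A4)}, with $z\mapsto\log\psi(e^z)$ convex. Then
\[
\RR_n^\circ\lesssim\big(\log\varphi(n)\big)^{2|T|}\bigg(\rho_n(\psi_n)+\sqrt{\frac{\psi_n(1)}{\varphi(n)}}\bigg).
\]
\end{thm}

\noindent
Both upper bounds are achieved by sparse DNN predictors.
By the proof of Theorem 1 in \cite{sh}, each $h\in\G$ is within $C2^{-\lambda}$, in sup-norm, of a ReLU network with depth $O(1+\lambda)$ and $O\big((1+\lambda)2^{\lambda\max_it_i/\beta_i^*}\big)$ nonzero parameters.
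Each of our estimators selects some $h\in\G$ and returns an approximation of it.
By \textbf{(A3)}, the bounds are preserved if the corresponding network, clipped to $[-A,A]$, is returned instead.
We make no claim about empirical risk minimization over all sparse networks.

\section{Applications and examples}\label{sec-app}
Throughout this section, \textbf{(A1)} holds and $\varphi(n)\to\infty$.

\subsection{Stretched exponential tails}
Let $\psi(u)=u^a$ with $a\ge1$, and allow the constants to depend on $a$.
Since $\Lambda$ is positively homogeneous, $\max_wD_\psi(\lambda\be^w)=2^{\gamma\lambda}$, where
\begin{equation}\label{gamma}
\gamma=\max_{w\in T}\,\min_{\kappa\ge0}\,\{\Lambda(\be^w,\kappa)+a\kappa\}.
\end{equation}
Moreover, $\psi_n=(C_1\log\varphi(n))^a\psi$. Optimizing over $\lambda$ in (\ref{rates}) gives the following result.

\begin{Corol}\label{cor-power}
We have $\RR_n\ge\RR_n^\circ\gtrsim\varphi(n)^{-2/(2+\gamma)}$.
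If $q=0$ or $\beta_q\le1$, then
\[
\RR_n\lesssim\bigg(\frac{(\log\varphi(n))^a}{\varphi(n)}\bigg)^{2/(2+\gamma)}.
\]
If $\beta_q>1$ and $\gamma\ge2$, then $\RR_n^\circ\lesssim(\log\varphi(n))^{C}\varphi(n)^{-2/(2+\gamma)}$ for the squared loss.
\end{Corol}

For $a=1$, we recover the rate $\phi_{n,\varphi}$.
Indeed, Lemma \ref{lem-dual} gives $\min_\kappa\{\Lambda(\bl,\kappa)+\kappa\}=\max_vt_vl_v$, so that $\gamma=\max_it_i/\beta_i^*$.

Now let $q\ge1$ and $d=t_0\cdots t_q$.
The $d/t_0$ nodes of layer $0$ alone give $\Lambda(\be^{\rm root},\kappa)\ge\frac d{t_0}\big(\frac{t_0}{\beta_0\beta_q}-\kappa\big)_+$. Therefore
\begin{equation}\label{curse}
\gamma\ge\frac{\min(at_0,d)}{\beta_0\beta_q}.
\end{equation}
For any $a$, integrating (\ref{conc}) yields (\ref{moment}) for all $p$.
Taking $a=d/t_0$, we see that moment bounds of all orders cannot guarantee a rate better than $\varphi(n)^{-2\beta_0\beta_q/(2\beta_0\beta_q+d)}$.

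In the examples below, $s=\beta_q$ and $d_{\rm eff}=s\gamma$.
By homogeneity, $d_{\rm eff}$ is given by (\ref{gamma}) with $s\be^w$ in place of $\be^w$.

\subsection{H\"older smooth functions}
Let $q=0$ and $t_0=d$, so that $\Lambda(l,\kappa)=(dl-\kappa)_+$.
For every profile, the infimum in (\ref{defD}) is attained at $k=1$, and
\[
\varphi(n)^{-2s/(2s+d)}\lesssim\RR_n\lesssim\big(\psi(C_1\log\varphi(n))/\varphi(n)\big)^{2s/(2s+d)}.
\]
The i.i.d.\ exponent thus holds as soon as $\log\psi(u)=o(u)$.

\subsection{Compositions of two functions}
Let $q=1$, $\mathbf t=(d,1)$ and $\boldsymbol\beta=(\beta,s)$, with $s\le1\le\beta$. The recursion gives
\[
\Lambda(s\bar\be,\kappa)=\max\Big\{0,\ \frac d\beta-\kappa,\ 1-\kappa,\ 1+\frac{d-1}\beta-2\kappa\Big\}.
\]
The last term is the largest exactly when $\kappa\le\kappa_0=(\min(\beta,d)-1)/\beta$.
The minimum in (\ref{gamma}) is therefore attained at $\kappa_0$ if $a\le2$, and at $0$ if $a\ge2$. This gives the second row of Table \ref{tab}.

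For $a\ge2$, we get $d_{\rm eff}=1+(d-1)/\beta$.
Juditsky, Lepski and Tsybakov \cite{jlt} found this exponent for estimation in \emph{sup-norm} in the Gaussian white noise model.
Here it governs the $L_2$ risk.

\subsection{Homogeneous trees}
Let $t_i=t$ and $\beta_i=s\ge1$ for all $i$, with $q\ge1$ and $d=t^{q+1}$, and take $\bl=s\be^{\rm root}$.
The nodes of layer $0$ have $b=(t/s-\kappa)_+$ and $r=b\wedge(1/s)$.
Since $t(1/s-r)\le\kappa$, the intermediate nodes have $b_v=0$ and $r_v=r$. Hence
\[
\Lambda(\bl,\kappa)=\frac dt\,b+\big(t(1-r)-\kappa\big)_+.
\]
If $s=1$, the last term vanishes and $d_{\rm eff}=\min(at,d)$.
Once $a\ge d/t$, the rate is that of an arbitrary Lipschitz function of $d$ variables.

If $s>1$ and $a\le d/t-t+1$, then $r\le b$ gives
\[
\Lambda(\bl,\kappa)+a\kappa\ge t+(a-1)(b+\kappa)\ge t+(a-1)t/s.
\]
At $\kappa=t/s$, the quantity $\Lambda(s\be^w,\kappa)+a\kappa$ equals the right-hand side for every $w$. So $d_{\rm eff}=t+(a-1)t/s$.

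\subsection{Necessity of the exponential tail}
\begin{Corol}\label{cor-iff}
For a fixed profile $\psi$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\log\psi(u)/\log u\to1$ as $u\to\infty$.
\item[(ii)] $\RR_n\le\phi_{n,\varphi}\,\varphi(n)^{o(1)}$ for every class $\G$ satisfying \textbf{(A1)}.
\item[(iii)] $\RR_n\le\varphi(n)^{-1/2+o(1)}$ for the class $\G(1,(4,2,1),(2,2),(1,1),4)$, whose typical member is a Lipschitz composition $g(g'(x_1,x_2),g''(x_3,x_4))$.
\end{itemize}
\end{Corol}

\begin{proof}
Assume (i). Take $4^{-\lambda}=\phi_{n,\varphi}$ and $k=2^{\lambda\max_it_i/\beta_i^*}=\varphi(n)\phi_{n,\varphi}$.
Then $\Lambda(\lambda\bar\be,\log_2k)=0$ and $\psi_n(k)\le k\,\varphi(n)^{o(1)}$, so Theorem \ref{thm-up} gives (ii).
Statement (iii) is a special case of (ii).

Suppose that (i) fails. As $\psi(u)\ge u$, there are $\eta>0$ and arbitrarily large $u$ with $\psi(u)\ge u^{1+2\eta}$.
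For the class in (iii), $D_\psi(\lambda\bar\be)=\inf_k(1\vee4^\lambda/k)^2\psi(k)$.
If $4^\lambda\ge u^{1+\eta}$, this is at least $u^{1+2\eta}$: use $\psi(k)\ge\psi(u)$ for $k\ge u$, and $\psi(k)\ge k$ for $k<u$.
Hence $\rho_n(\psi)\ge u^{-1-\eta}\wedge\big(u^{1+2\eta}/\varphi(n)\big)$.
Since $\varphi(n+1)\le2\varphi(n)$, we can choose $n$ with $\varphi(n)\asymp u^{2+3\eta}$.
Theorem \ref{thm-low} then gives $\RR_n\gtrsim\varphi(n)^{-(1+\eta)/(2+3\eta)}$ for infinitely many $n$, so (iii) fails.
\end{proof}

\section{Proofs of the main results}\label{sec-proof}
\subsection{A min--max identity}
Fix $\bl$ and $\kappa$. For $z\ge0$ and a node $v$, set
\[
F_v(z)=\sum_{p\in T,\ p\preceq v}b_p+(z-r_v)_+.
\]
At a leaf, set $F_v(z)=z$. Thus $\Lambda(\bl,\kappa)=F_{\rm root}(0)$.

\begin{lem}\label{lem-dual}
For every node $v$, with $c$ and $c'$ ranging over its children,
\begin{equation}\label{dual}
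F_v(z)=\max_c\,\max\Big\{F_c(z)+\sum_{c'\ne c}F_{c'}(0),\ \ F_c(z\vee l_v)+\sum_{c'\ne c}F_{c'}(l_v)-\kappa\Big\}.
\end{equation}
The function $\Lambda$ is convex, Lipschitz and positively homogeneous in $(\bl,\kappa)$, and nondecreasing in $\bl$.
Moreover, $\Lambda(\bl,\kappa)\ge\max_vt_vl_v-\kappa$, and $\Lambda(\bl,\kappa)=0$ if $\kappa\ge\max_vt_vl_v$.
\end{lem}

\begin{proof}
Put $\Sigma=\sum_cF_c(0)$ and $b=\sum_c(l_v-r_c)_+-\kappa$.
We have $(z\vee l_v-r_c)_+-(l_v-r_c)_+=(z-l_v\vee r_c)_+$.
After maximization over $c$, the two expressions in (\ref{dual}) are therefore
\[
\Sigma+(z-\underline r_v)_+\qquad\text{and}\qquad\Sigma+b+(z-l_v\vee\underline r_v)_+.
\]
If $b\le0$, the first is the larger. It equals $F_v(z)$, because $b_v=0$ and $r_v=\underline r_v$.
If $b>0$, then $b_v=b$ and their maximum is
\[
\Sigma+b+\max\{0,\ z-\underline r_v-b,\ z-l_v\vee\underline r_v\}=\Sigma+b_v+(z-r_v)_+=F_v(z).
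\]
By (\ref{dual}) and induction, $F_v(z)$ is a maximum of finitely many linear forms in $(\bl,z,\kappa)$ whose coefficients on $\bl$ and $z$ are nonnegative. This gives the general properties of $\Lambda$.
Replacing all coordinates of $\bl$ except $l_v$ by $0$ shows that $\Lambda\ge t_vl_v-\kappa$.
If $\kappa\ge\max_vt_vl_v$, all the $b_v$ vanish.
\end{proof}

The upper bounds use the recursion (\ref{rec}). The lower bound uses its dual form (\ref{dual}).

\subsection{Proof of Theorem \ref{thm-low}}
Define $\epsilon=2^{-\lambda}$ by $\epsilon^2=\rho_n(\psi)/2$.
By (\ref{rates}), some node $w$ satisfies $D_\psi(\lambda\be^w)\ge\epsilon^2\varphi(n)$.
With $\bl=\lambda\be^w$, this means that
\begin{equation}\label{choice}
\epsilon^2\,2^{-\Lambda(\bl,\log_2u)}\le\psi(u)/\varphi(n)\qquad\text{for all }u\ge1.
\end{equation}
Let $T_w=\{v\in T:v\preceq w\}$. Outside $T_w$ we have $l_v=b_v=0$, so $\Lambda=F_w(0)$.
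Put $N_v=2^{l_v}$ and $N=N_w$. Then $N^{\beta_w}=1/\epsilon$, while $N_v^{\beta_v}=N$ and $1\le N_v\le N$ for the nodes $v\prec w$.

\medskip

\noindent\textbf{Step 1: A composition that computes a parity.}
Assign distinct coordinates of $x$ to the leaves below $w$.
For a node or leaf $v\preceq w$, let $m_v(x)$ be the mean of the coordinates at the leaves of its subtree. Under $\Leb$, it has a density bounded by $d$.
For $v\in T_w$, define $J_v(x)=(\lfloor N_vm_c(x)\rfloor)_c\in\Z^{t_v}$, where $c$ ranges over the children of $v$ and $\lfloor\cdot\rfloor$ is the usual integer part.

We choose three small constants $\eta,c_1,c_2\in(0,1)$, in this order, and set $\delta=c_1/N$ and $\alpha=c_2\epsilon$.
Let $S$ be the set of $x\in\mx$ such that
\[
|\cos(\pi m_w(x)/\delta)|\ge\eta,\qquad \mathrm{dist}(N_vm_c(x),\Z)\ge2\eta\quad\text{for all $v\in T_w$ and all children $c$ of $v$}.
\]
Since $\delta\le1\le N_v$, each of these conditions fails on a set of measure at most $C\eta$, with $C$ independent of $c_1$.
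Fix $\eta$ so that $\Leb(S)\ge1/2$.

In each dimension, let $\chi$ be a smooth function with values in $[0,1]$ that is $1$-periodic in every coordinate. We require it to vanish if some coordinate is within $\eta/2$ of $\Z$, and to equal $1$ if all coordinates are at distance at least $\eta$ from $\Z$.
Let $\sigma=(\sigma_v(j))_{v\in T_w,\,j\in\Z^{t_v}}$ be independent uniform signs.
Write $\bar y$ for the mean of the coordinates of $y$, and $\nu_v\le d$ for the number of nodes of $T_w$ in the layer of $v$. Define the smooth functions
\begin{align*}
g_v(y)&=\bar y+\nu_v\,\delta\,\frac{1-\sigma_v(\lfloor N_vy\rfloor)}2\,\chi(N_vy)\qquad(v\prec w),\\
g_w(y)&=\alpha\,\sigma_w(\lfloor Ny\rfloor)\,\chi(Ny)\cos(\pi\bar y/\delta).
\end{align*}
The layers above $w$ transmit the output of $w$ unchanged, and unused components are set to zero. Call the resulting function $h_\sigma$.

The second term of $g_v$ has $\beta_v$-H\"older norm at most $C\delta N_v^{\beta_v}=Cc_1$. Fix $c_1$ so that this is at most $1$ and $(q+1)dc_1\le\eta$.
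The $\beta_w$-H\"older norm of $g_w$ is at most $C\alpha\delta^{-\beta_w}=Cc_2c_1^{-\beta_w}$, which is at most $1$ for small $c_2$.
Take $I_i=[0,1+i/(q+1)]$ up to the layer of $w$, and $I_i=[-1,1]$ above it.
All H\"older norms are then at most $4$, and \textbf{(A1)} gives $h_\sigma\in\G$.

For every $c\prec w$, we have $|o_c(x)-m_c(x)|\le qd\delta\le\eta/N$.
So, for $x\in S$ and $v\in T_w$, we get $\lfloor N_vy_v(x)\rfloor=J_v(x)$ and $\chi(N_vy_v(x))=1$.
The second term of $g_v$ enters the mean of $y_w(x)$ with weight $1/\nu_v$.
This mean is therefore $m_w(x)+\delta\sum_{v\prec w}\big(1-\sigma_v(J_v(x))\big)/2$, and
\begin{equation}\label{parity}
h_\sigma(x)=\alpha\cos(\pi m_w(x)/\delta)\prod_{v\in T_w}\sigma_v(J_v(x)),\qquad x\in S.
\end{equation}

\noindent\textbf{Step 2: A set of nodes with small cells.}
For $W\subset T_w$, a \emph{$W$-cell} is a set $\{x:J_v(x)=j_v\text{ for all }v\in W\}$, where the $j_v$ are given.
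We show that for every $u\ge1$ there is a nonempty $W$ such that every $W$-cell $E$ satisfies
\begin{equation}\label{cells}
\epsilon^2u^{|W|}\,\Leb(E)\le C\psi(u)/\varphi(n).
\end{equation}
Let $\kappa=\log_2u$. We claim that for each node or leaf $v\preceq w$ and each $z\ge0$, there is a set $W_v(z)$ of nodes of the subtree of $v$ such that
\begin{equation}\label{cells2}
\Leb\big(E\cap\{m_v\in I\}\big)\le C\,2^{-F_v(z)}u^{-|W_v(z)|}
\end{equation}
for every $W_v(z)$-cell $E$ and every interval $I$ of length $2^{-z}$. We also claim that $W_v(z)$ is empty only if $F_v(z)=z$.
Note that for $z=0$, the choice $I=[0,1]$ imposes no constraint.

At a leaf, take the empty set. At a node $v$, consider a child $c$ and an expression that attain the maximum in (\ref{dual}).
The subtrees of the children involve disjoint coordinates, and $m_v$ is the mean of the $m_{c'}$ over all children.
\begin{itemize}
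\item For the first expression, take $W_v(z)=W_c(z)\cup\bigcup_{c'\ne c}W_{c'}(0)$.
Once the coordinates below the other children are fixed, the condition $m_v\in I$ confines $m_c$ to an interval of length $t_v2^{-z}$.
\item For the second, take $W_v(z)=\{v\}\cup W_c(z\vee l_v)\cup\bigcup_{c'\ne c}W_{c'}(l_v)$.
Prescribing $J_v$ confines the mean at every child to a fixed interval of length $2^{-l_v}$.
Once the other coordinates are fixed, $m_c$ is confined to an interval of length at most $t_v2^{-(z\vee l_v)}$.
\end{itemize}
In both cases, cover the interval for $m_c$ by $t_v$ shorter ones. The induction hypothesis and Fubini's theorem give (\ref{cells2}); in the second case, the extra node accounts for the term $-\kappa$ in (\ref{dual}).
If $W_v(z)$ is empty, the first expression was used at every node, and $F_v(z)=z$. This proves the claims.

Let $u_0=\max_{v\in T_w}N_v^{t_v}$.
If $u<u_0$, then $\Lambda>0$ by Lemma \ref{lem-dual}, so $W=W_w(0)$ is nonempty. In this case (\ref{cells}) follows from (\ref{cells2}) and (\ref{choice}).
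If $u\ge u_0$, take $W=\{v\}$ with $N_v^{t_v}=u_0$, so that $\Leb(E)\le C/u_0$.
Since $\Lambda(\bl,\log_2u_0)=0$, (\ref{choice}) gives
\[
\epsilon^2\,\frac u{u_0}\le\frac u{u_0}\,\frac{\psi(u_0)}{\varphi(n)}\le\frac{\psi(u)}{\varphi(n)},
\]
and (\ref{cells}) holds again.

\medskip

\noindent\textbf{Step 3: A process with target zero that imitates $h_\sigma$.}
Under the law $Q_0$, let $X$ be uniform on $S$ and let $Y$ be an independent uniform sign.
Let $Q_\sigma$ have the density
\[
1+y\,\zeta(x)\prod_{v\in T_w}\sigma_v(J_v(x))
\]
with respect to $Q_0$.
Here $\zeta=\alpha\cos(\pi m_w/\delta)$ for the squared loss, and $\zeta=\tanh\big(\frac\alpha2\cos(\pi m_w/\delta)\big)$ for the logistic loss.
In both cases $|\zeta|\le\alpha$. By (\ref{parity}), $h_\sigma$ is a target under $Q_\sigma$, while $0$ is a target under $Q_0$.

We use Bernstein's inequality \cite[Theorem 2.10]{blm} in the following form.
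The mean of $n'$ independent centered variables, bounded by $B$ and with variances at most $V$, exceeds $\sqrt{2Vu/n'}+Bu/(3n')$ in absolute value with probability at most $2e^{-u}$.
Since $u/n'\le\psi(u)/\varphi(n')$, every i.i.d.\ process satisfies \textbf{(A4)}.

Now cut $\Z$ into consecutive blocks of length $2n$, with a uniformly distributed offset.
For each block $i$, draw an independent copy $\sigma^i$ of $\sigma$, and fill the block with independent draws from $Q_{\sigma^i}$.
The resulting process, with law $\mathbb Q$, is a uniform shift of an i.i.d.\ sequence of blocks, so it is stationary and ergodic.
Its marginal law is $\E\,Q_\sigma=Q_0$.

Let us check (\ref{conc}) for $\mathbb Q$ at an arbitrary sample size $n'$.
Fix $f$, $u$ and the offset, and let $\theta_i$ be the fraction of $\{1,\dots,n'\}$ that lies in block $i$. The conditions on $\varphi$ give
\[
\sum_i\theta_i^2\le1\wedge\frac{2n}{n'}\le\frac{2\varphi(n)}{\varphi(n')}.
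\]
Given the signs, the mean of $P_{n'}f-Q_0f$ is $\xi=\sum_i\theta_i(Q_{\sigma^i}-Q_0)f$.
Take $W$ from Step 2 and condition on the signs of the nodes outside $W$. Then
\[
\xi=\sum_i\sum_E\theta_i\,a_{i,E}\prod_{v\in W}\sigma_v^i(j_v(E)),\qquad a_{i,E}^2\le\alpha^2Q_0(E)\,Q_0(f^2\ind_E).
\]
Here $E$ ranges over the $W$-cells, $j_v(E)$ is the value of $J_v$ on $E$, and the bound on $a_{i,E}$ is the Cauchy--Schwarz inequality.
The monomials are distinct because $W$ is nonempty.

Bonami's inequality \cite[Theorem 9.21]{odonnell} states that a polynomial $\xi$ of degree $m$ in independent uniform signs satisfies $(\E|\xi|^p)^{2/p}\le(p-1)^m\,\E\,\xi^2$ for $p\ge2$.
With $p=2u$, $Q_0(E)\le2\,\Leb(E)$ and (\ref{cells}), we obtain
\[
\big(\E|\xi|^{2u}\big)^{1/u}\le(2u)^{|W|}\alpha^2\max_EQ_0(E)\,\|f\|_2^2\sum_i\theta_i^2\le Cc_2^2\,\|f\|_2^2\,\frac{\psi(u)}{\varphi(n')}.
\]
Decrease $c_2$ so that $Cc_2^2\le1/e$.
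By Markov's inequality, $|\xi|\le\|f\|_2\sqrt{\psi(u)/\varphi(n')}$ except with probability $e^{-u}$.

Given all the signs, the observations are independent, and $Q_{\sigma^i}f^2\le2\|f\|_2^2$.
Bernstein's inequality shows that
\[
|P_{n'}f-Q_0f-\xi|\le2\|f\|_2\sqrt{u/n'}+\|f\|_\infty u/n'
\]
except with probability $2e^{-u}$. Hence $\mathbb Q$ satisfies \textbf{(A4)} with $C_0=3$.

\medskip

\noindent\textbf{Step 4: Conclusion.}
Under $\mathbb Q$, the first $n$ observations lie in a single block with probability at least $1/2$.
Their law is therefore bounded below by half the mixture $\E_\sigma Q_\sigma^{\otimes n}$.
All the processes above have the same input distribution.
For both losses, clipping an estimator $\widehat h_n$ to $[-A,A]$ does not increase its excess risk, so we may apply \textbf{(A3)}:
\begin{align*}
\E_{\mathbb Q}\,\mathcal E(\widehat h_n)+\E_\sigma\E_{Q_\sigma^{\otimes n}}\,\mathcal E(\widehat h_n)
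&\ge\frac1{2K}\,\E_\sigma\E_{Q_\sigma^{\otimes n}}\big[\|\widehat h_n\|_2^2+\|\widehat h_n-h_\sigma\|_2^2\big]\\
&\ge\frac1{4K}\,\E_\sigma\|h_\sigma\|_2^2\ \ge\ \frac{\eta^2\alpha^2}{4K}\ \gtrsim\ \rho_n(\psi).
\end{align*}
The left-hand side is at most twice the worst-case risk of $\widehat h_n$. \qed

\subsection{Proof of Theorem \ref{thm-up}}
We need three lemmas.

\begin{lem}\label{lem-approx}
Let $g$ be a component of smoothness $\beta$, and let $\partial^m$ be any partial derivative of order $m\le|T|$. For $0\le l\le L$,
\begin{align}
\|g^{(l)}-g\|_\infty&\le C2^{-\beta l},\label{ap1}\\
\|\partial^m(g^{(l)}-g^{(l-1)})\|_\infty&\le C2^{(m-\beta)l}&&\text{if }l\ge1,\label{ap2}\\
\|\partial^mg^{(l)}\|_\infty&\le C2^{(m-1)l}&&\text{if }m\ge1\text{ and }\beta\ge1.\label{ap3}
\end{align}
Consequently, the outputs of a non-root node $v$ in $h$ and in $h^{\bl}$ differ by at most $C\max_{p\preceq v}2^{-\beta_pl_p}$, and
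$\|h^{\bl}-h\|_\infty\le C\max_v2^{-\beta_v^*l_v}$.
\end{lem}

\begin{proof}
Fix $y$ and let $p_y$ be the exact Taylor polynomial of $g$ at $y$.
If $|2^ly-j|_\infty\le1$, Taylor's formula and the rounding precision give $|\partial^m(p_{l,j}-p_y)(y)|\le C2^{(m-\beta)l}$.
Since $g^{(l)}-p_y=\sum_j\omega(2^l\cdot-j)(p_{l,j}-p_y)$, Leibniz's rule gives $|\partial^m(g^{(l)}-p_y)(y)|\le C2^{(m-\beta)l}$.
As $p_y(y)=g(y)$ and the derivatives of $p_y$ at $y$ are bounded, (\ref{ap1})--(\ref{ap3}) follow.
The last two statements follow from (\ref{ap1}) by induction on the layers, because the non-root components are Lipschitz and the root component is $(\beta_q\wedge1)$-H\"older.
\end{proof}

Call a family $\mathcal F$ of functions on $\mx$ \emph{$\bl$-tiled} if, for every $k\ge1$, there is a set $\mathcal D$ with at most $e^{CkL}$ elements that has the following property.
For each $f\in\mathcal F$, there is a partition of $\mx$ into at most $C2^{\Lambda(\bl,\log_2k)}$ measurable sets $E$, all of which satisfy $(E,f|_E)\in\mathcal D$.
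The partition may depend on $f$.

\begin{lem}\label{lem-tile}
For every $\bl\in\{0,\dots,L\}^T$, the family $\{h^{\bl}:h\in\G\}$ is $\bl$-tiled.
\end{lem}

\begin{proof}
Fix $h$ and $k=2^\kappa$, and let $y_v$ and $o_v$ refer to $h^{\bl}$.
The \emph{cubes} of a node $p$ are the half-open dyadic cubes of side $2^{-l_p}$ in $\R^{t_p}$.
A \emph{$v$-tile} is a set
\[
\{x\in\mx:\ y_p(x)\text{ lies in a cube of }\mathcal Q_p\text{ for all nodes }p\preceq v\},
\]
where each $\mathcal Q_p$ is a list of at most $k$ cubes of $p$.
We claim that $\mx$ has a partition into at most $C2^{F_v(0)}$ $v$-tiles such that, unless $v$ is the root, the oscillation of $o_v$ on each tile is at most $C2^{-r_v}$.
At a leaf, the trivial partition works.

At a node $v$, intersect the partitions of its children. This gives at most $C\prod_c2^{F_c(0)}$ sets.
On one such set $E$, the vector $y_v$ stays in a box with sides $C2^{-r_c}$. The number of cubes of $v$ that it visits is thus at most
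\[
C\,2^{\sum_c(l_v-r_c)_+}\le Ck\,2^{b_v}.
\]
If $v$ is the root, split these cubes arbitrarily into at most $C2^{b_v}$ lists of at most $k$ cubes.

Otherwise, $g_v^{(l_v)}$ is $C$-Lipschitz by (\ref{ap3}), so $o_v(E)$ lies in an interval of length $C2^{-\underline r_v}$.
Cut this interval into $\lceil2^{b_v}\rceil$ equal parts.
For each visited cube, pick $x\in E$ with $y_v(x)$ in that cube, and assign the cube to the part that contains $o_v(x)$.
Split the cubes assigned to each part into as few lists of at most $k$ cubes as possible. Again there are at most $C2^{b_v}$ lists in total.

Each list cuts out a $v$-tile from $E$, and these tiles partition $E$. The total number of tiles is at most $C2^{b_v}\prod_c2^{F_c(0)}=C2^{F_v(0)}$.
If $v$ is not the root, the oscillation of $o_v$ on a tile is at most
\[
C\min\big\{2^{-\underline r_v},\ 2^{-\underline r_v-b_v}+2^{-l_v}\big\}\le C\big(2^{-\underline r_v-b_v}+2^{-(\underline r_v\vee l_v)}\big)\le2C\,2^{-r_v}.
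\]
This proves the claim.

Describe a root tile $E$ by the coordinates assigned to the leaves, the lists $\mathcal Q_p$, and the rounded coefficients that define $g_p^{(l_p)}$ on the listed cubes.
This description determines both $E$ and $h^{\bl}|_E$.
Indeed, given $x$, evaluate the nodes from the leaves upward. Either some input falls outside its list, and $x\notin E$, or one obtains $h^{\bl}(x)$.
All inputs and coefficients are bounded by $C$, and each cube involves a bounded number of coefficients.
Each listed cube, together with its coefficients, can thus be chosen in at most $e^{CL}$ ways. There are at most $e^{CkL}$ descriptions.
\end{proof}

\begin{lem}\label{lem-dev}
Assume \textbf{(A4)}. Let $\mathcal F$ be $\bl$-tiled and let $\Delta=D_{\psi_n}(\bl)/\varphi(n)$.
Let $\Phi$ be a fixed measurable function such that $\Phi_f(x,y)=\Phi(f(x),x,y)$ is bounded for each $f\in\mathcal F$.
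With probability at least $1-C_0/\varphi(n)$,
\[
|(P_n-P)\Phi_f|\le C\big(\|\Phi_f\|_2\sqrt\Delta+\|\Phi_f\|_\infty\Delta\big)\qquad\text{for all }f\in\mathcal F.
\]
\end{lem}

\begin{proof}
Choose $k$ that attains the infimum defining $D_{\psi_n}(\bl)$ within a factor $2$.
For $C_1$ large enough, $u=C_1k\log\varphi(n)$ is at least $1\vee\big(\log|\mathcal D|+\log\varphi(n)\big)$.
The function $\Phi_f\ind_E$ depends only on the pair $(E,f|_E)$.
Apply (\ref{conc}) at level $u$ to all such functions, and put $\tau=\psi_n(k)/\varphi(n)$.
With probability at least $1-C_0/\varphi(n)$, every $f\in\mathcal F$, with its partition $E_1,\dots,E_M$, satisfies
\[
|(P_n-P)\Phi_f|\le C_0\sum_{i=1}^M\big(\|\Phi_f\ind_{E_i}\|_2\sqrt\tau+\|\Phi_f\|_\infty\tau\big)\le C_0\big(\|\Phi_f\|_2\sqrt{M\tau}+\|\Phi_f\|_\infty M\tau\big).
\]
The last step uses the Cauchy--Schwarz inequality and the disjointness of the $E_i$. Finally, $M\tau\le C\Delta$.
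\end{proof}

\noindent\textbf{End of the proof of Theorem \ref{thm-up}.}
Let $l_v=\lceil\lambda/\beta_v^*\rceil$ and $\Delta=D_{\psi_n}(\bl)/\varphi(n)$.
Since $\Lambda$ is Lipschitz, $\Delta\le CD_{\psi_n}(\lambda\bar\be)/\varphi(n)$.
By Lemma \ref{lem-tile}, $\mathcal H_\lambda$ is $\bl$-tiled.
Take $\Phi_f(x,y)=\ell(f(x),y)-\ell(h^*(x),y)$.
Then $P\Phi_f=\mathcal E(f)$, and \textbf{(A2)} and \textbf{(A3)} give $\|\Phi_f\|_\infty\le2AK$ and $\|\Phi_f\|_2^2\le K^3\mathcal E(f)$.
On the event of Lemma \ref{lem-dev},
\[
|(P_n-P)\Phi_f|\le\tfrac12\mathcal E(f)+C\Delta\qquad\text{for all }f\in\mathcal H_\lambda.
\]
By Lemma \ref{lem-approx} and \textbf{(A3)}, some $f_0\in\mathcal H_\lambda$ satisfies $\mathcal E(f_0)\le C4^{-\lambda}$.
Writing $\widehat h=\widehat h_{n,\lambda}$, we have $P_n\Phi_{\widehat h}\le P_n\Phi_{f_0}$. On the same event, it follows that $\mathcal E(\widehat h)\le3\mathcal E(f_0)+C\Delta$.
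The complementary event contributes at most $C/\varphi(n)\le C\Delta$ to the expectation. This proves the first bound.

Because $D_{\psi_n}$ is nondecreasing and at least $1$, restricting the infima in (\ref{rates}) to $\lambda\le\log_2\varphi(n)$ changes them by at most a factor $2$.
The excess risk of $\widehat h$ is also bounded by a constant. Hence $\RR_n\lesssim\bar\rho_n(\psi_n)$.
The last statement follows from Theorem \ref{thm-low}. \qed

\subsection{Proof of Theorem \ref{thm-smooth}}
Here $\beta_v=\beta_v^*\ge1$ for all $v$.
We write $h$ as a sum of terms such that those which need many tiles are small.

\medskip

\noindent\textbf{Step 1: An expansion in mixed differences.}
For $\bl\in\{0,\dots,L\}^T$, let $l_v^+=\max_{p\succ v}l_p$, with $l^+_{\rm root}=0$.
Call $\bl$ \emph{admissible} if $\beta_vl_v\ge l_v^+$ for all $v$. For such an $\bl$, set
\[
U=\{v:l_v>\lceil l_v^+/\beta_v\rceil\},\qquad
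h_{\bl}=\sum_{V\subset U}(-1)^{|V|}h^{\bl-\ind_V},\qquad
\wt(\bl)=\sum_{v\in T}(\beta_vl_v-l_v^+).
\]
List the nodes with ancestors first, and apply to each coordinate in turn the identity
$G(L)=G(l^0)+\sum_{l=l^0+1}^L\big(G(l)-G(l-1)\big)$.
At node $v$, use $l^0=\lceil l_v^+/\beta_v\rceil\le L$, computed from the summation indices of its ancestors. This gives
\begin{equation}\label{expansion}
h^{(L,\dots,L)}=\sum_{\bl\text{ admissible}}h_{\bl}.
\end{equation}

The family $\{h_{\bl}:h\in\G\}$ is $\bl$-tiled. To see this, use the tiles of $h^{\bl}$.
By Lemma \ref{lem-approx} and admissibility, the inputs of a node $v$ in $h^{\bl}$ and in $h^{\bl-\ind_V}$ differ by at most $C\max_{p\prec v}2^{-\beta_pl_p}\le C2^{-l_v}$.
Add to the description of a tile the coefficients that define $g_v^{(l_v)}$ within this distance of the listed cubes, and do the same for $g_v^{(l_v-1)}$ if $v\in U$.
This adds at most $Ck$ coefficients, and it determines every $h^{\bl-\ind_V}$ on the tile.

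\medskip

\noindent\textbf{Step 2: The size of a term.}
We prove that
\begin{equation}\label{size}
\|h_{\bl}\|_\infty\le C\,2^{-\wt(\bl)}.
\end{equation}
For $V\subset T$, let $\Pi(V)=\prod_{v\in V}2^{l_v^+-\beta_vl_v}$.
A node $v\notin U$ contributes at most $\beta_v$ to $\wt(\bl)$, so it suffices to show that $\|h_{\bl}\|_\infty\le C\,\Pi(U)$. This is clear if $U$ is empty.

Otherwise, for $\theta\in[0,1]^U$, place $\theta_vg_v^{(l_v)}+(1-\theta_v)g_v^{(l_v-1)}$ at each $v\in U$, and $g_v^{(l_v)}$ at the other nodes.
Let $o_v$ be the resulting outputs, and write $\partial_V=\prod_{v\in V}\partial/\partial\theta_v$.
Then $h_{\bl}=\int_{[0,1]^U}\partial_Uo_{\rm root}\,d\theta$.
We show by induction on the layer of $w$ that
\begin{equation}\label{faa}
|\partial_Vo_w|\le C\,2^{-l_w^+}\,\Pi(V)\qquad\text{for all nonempty }V\subset U\text{ in the subtree of }w.
\end{equation}

By the chain rule, $\partial_Vo_w$ is a sum of a bounded number of terms $\partial^mG(y_w)\prod_{i=1}^m\partial_{V_i}o_{c_i}$.
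Here $V_1,\dots,V_m$ is a partition of $V\setminus\{w\}$, and each $V_i$ lies in the subtree of a child $c_i$ of $w$.
The function $G$ is the one placed at $w$ if $w\notin V$, and it is $g_w^{(l_w)}-g_w^{(l_w-1)}$ if $w\in V$.
Put $l^*=l_w^+\vee l_w$, which equals $l_{c_i}^+$. By induction, the product is at most $C2^{-ml^*}\Pi(V\setminus\{w\})$.
\begin{itemize}
\item If $w\notin V$, then $m\ge1$. By (\ref{ap3}), the term is at most $C2^{(m-1)l_w-ml^*}\Pi(V)\le C2^{-l_w^+}\Pi(V)$.
\item If $w\in V$, then by (\ref{ap2}) the term is at most
\[
C2^{(m-\beta_w)l_w-ml^*}\Pi(V\setminus\{w\})\le C2^{-\beta_wl_w}\Pi(V\setminus\{w\})=C2^{-l_w^+}\Pi(V).
\]
\end{itemize}
The second case with $m=0$ covers layer $0$. This proves (\ref{faa}), and (\ref{size}) follows at the root.

\medskip

\noindent\textbf{Step 3: The effective number of parameters of a term.}
Let $\bl$ be admissible. Put $s_v=l_v-l_v^+/\beta_v\ge0$ and $S_v=\sum_{p\succ v}s_p$.
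Then $l_v^+\le S_v$ for all $v$. This holds at the root, and it passes from $v$ to a child node $c$ because
$l_c^+=l_v^+\vee l_v\le l_v^++s_v\le S_c$.
Hence $l_v\le s_v+S_v/\beta_v$, which reads
\[
\bl\le\sum_{w\in T}\beta_ws_w\,\be^w,\qquad\text{with}\quad\sum_{w\in T}\beta_ws_w=\wt(\bl).
\]
The function $\log_2D_{\psi_n}$ is nondecreasing. It is also convex, being the infimum over $\kappa\ge0$ of the jointly convex function $\Lambda(\bl,\kappa)+\log_2\psi_n(2^\kappa)$. Moreover, $D_{\psi_n}(\mathbf 0)=\psi_n(1)$.

Fix $\lambda\in(0,\log_2\varphi(n)]$ and let $D^*=\max_wD_{\psi_n}(\lambda\be^w)$.
If $\vartheta=\wt(\bl)/\lambda\le1$, then $\bl$ lies below a convex combination of the vectors $\lambda\be^w$ and $\mathbf 0$, with weight $1-\vartheta$ on $\mathbf 0$. Therefore
\begin{equation}\label{interp}
D_{\psi_n}(\bl)\le(D^*)^{\vartheta}\,\psi_n(1)^{1-\vartheta}.
\end{equation}

\noindent\textbf{Step 4: Expected excess risk bound.}
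For $h\in\G$, let $\widetilde h$ be the sum of the $h_{\bl}$ over the admissible $\bl$ with $\wt(\bl)\le\lambda$.
There are at most $CL^{|T|}$ admissible vectors. By (\ref{expansion}), (\ref{size}) and Lemma \ref{lem-approx},
\[
\|\widetilde h-h\|_\infty\le CL^{|T|}2^{-\lambda}.
\]
Let $\widehat f$ minimize $\|f\|_2^2-2P_n(Yf)$ over the finite set $\{\widetilde h:h\in\G\}$, where $Yf$ is the function $(x,y)\mapsto yf(x)$.
This is the only place where the law of $X_0$ is used.
Since $\|f\|_2^2-2P(Yf)=\|f-h^*\|_2^2-\|h^*\|_2^2$,
\begin{equation}\label{basic}
\|\widehat f-h^*\|_2^2\le CL^{2|T|}4^{-\lambda}+4\sup_{h\in\G}|(P_n-P)(Y\widetilde h)|.
\end{equation}

Apply Lemma \ref{lem-dev} to the functions $Yh_{\bl}$, for each admissible $\bl$ with $\wt(\bl)=\vartheta\lambda\le\lambda$, and write $\Delta_{\bl}=D_{\psi_n}(\bl)/\varphi(n)$.
Combine it with the trivial bound $2\|h_{\bl}\|_\infty$ and with $1\wedge(\sqrt\Delta+\Delta)\le2\sqrt\Delta$.
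By (\ref{size}) and (\ref{interp}), except with probability $CL^{|T|}/\varphi(n)$, all these $\bl$ and all $h\in\G$ satisfy
\begin{align*}
|(P_n-P)(Yh_{\bl})|&\le C2^{-\vartheta\lambda}\sqrt{\Delta_{\bl}}
\le C\bigg(2^{-\lambda}\sqrt{\frac{D^*}{\varphi(n)}}\bigg)^{\vartheta}\bigg(\sqrt{\frac{\psi_n(1)}{\varphi(n)}}\bigg)^{1-\vartheta}\\
&\le C\bigg(4^{-\lambda}+\frac{D^*}{\varphi(n)}+\sqrt{\frac{\psi_n(1)}{\varphi(n)}}\bigg).
\end{align*}
Sum over $\bl$ and insert the result in (\ref{basic}).
Clipping $\widehat f$ to $[-A,A]$ does not increase its error, and it makes the exceptional event contribute at most $CL^{|T|}/\varphi(n)$.
Since $L\le C\log\varphi(n)$, optimizing over $\lambda$ as in the proof of Theorem \ref{thm-up} gives the result. \qed

\end{document}
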